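# Checking model fit while abilities are tracked: Exact residuals for the Urnings algorithm in equilibrium

Claude

*Autonomous unpublished manuscript*

The multidimensional Urnings algorithm (Bolsinova, Brinkhuis, Hofman, & Maris, 2022) comes with a check of model fit, in which observed responses are compared with the balls removed from the urns. We ask how much of the evidence against the model such a check can recover. Throughout, response probabilities are constant and the urnings are in equilibrium. Under the model and non-adaptive selection, every update yields a residual, and these residuals are exactly independent and uniform for all urn sizes. A paired test remains valid under corrected adaptive selection. The main result concerns a false model. It assumes near-uniform random selection, bounded parameters and weights, large urns of order $n$, a fixed share of unit-weight single-dimension items in each dimension, and few other items relative to the size of the system. The removed balls then follow the best-fitting model, with an error of exactly the order of the misfit divided by $n$. Consequently the check can attain a fraction $1-O(1/n)$ of the optimal rate of evidence, or $1-O(n^{-1/2})$ under continuous monitoring. The constants do not depend on the numbers of learners and items, or on how small the misfit is.

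## 1. Introduction

Adaptive learning systems base their decisions on a measurement model, so the model needs to be checked while the system runs. An item may load on an unexpected ability, or it may function differently in some schools. Detecting this is difficult, because there are many unknown parameters and only crude running estimates of them are kept.

The Urnings algorithm (Bolsinova, Maris, et al., 2022) represents each parameter by an urn whose invariant distribution is known. In its multidimensional version, Bolsinova, Brinkhuis, et al. (2022) first add balls that match the response and then remove balls at random. Their Theorem 2 states that, given the urns between these two steps, the response and the colour of the removed balls have the same distribution. They apply chi-square tests to the resulting tables and suggest continuous monitoring as an extension.

That theorem concerns one update under a correct model. It does not give the distribution of a statistic accumulated over dependent updates. Nor does it say what happens under a false model, where the invariant distribution is unknown and the urns might absorb the very misfit that is being sought. This leads to our question: *how much of the evidence against the model is left in the comparison between added and removed balls?*

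Existing finite-sample tests need much more than a set of urns. Conditional tests of the Rasch model resample the whole data matrix given its margins (Besag & Clifford, 1989; Ponocny, 2001). On-line compression models yield independent uniform residuals (Vovk, Gammerman, & Shafer, 2005), but here they would require counting the response patterns compatible with all margins so far. Universal inference (Wasserman, Ramdas, & Balakrishnan, 2020) requires the likelihood to be maximized over all parameters. The Markov chain analyses of the Elo system by Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024) address estimation under a correct model.

In this paper we show that urns in equilibrium suffice. We first derive exact tests, and then show that the residuals detect every departure from the model in the response probabilities, under a mild condition on the design. The main result, Theorem 4, determines how much misfit the urns absorb under conditions (C1)–(C3) below. An exactly solvable example follows. All proofs are in the appendices.

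## 2. Methods

### 2.1. The multidimensional Urnings algorithm

There are $N$ learners, $J$ items and $M$ dimensions. Item $j$ has non-negative integer weights $w_{jm}$ with sum $W_j\ge1$. We call it *pure in dimension $m$* if $w_{jm}=W_j=1$.

Index all urns by $k$, let $n_k$ be their sizes, and collect the abilities and difficulties in one vector $\theta$. For a learner–item pair $e=(i,j)$, the vector $a_e$ has entry $w_{jm}$ at urn $(i,m)$, entry $-W_j$ at urn $j$, and zeros elsewhere. The model is

$$\Pr(X=1\mid e)=p_e(\theta)=\sigma(a_e\cdot\theta),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1}$$

Let $h(r)=\prod_k\binom{n_k}{r_k}$, which is zero if some $r_k$ is out of range, and put

$$\hat p_e(z)=\frac{h(z-a_e)}{h(z-a_e)+h(z)}.$$

When pair $e_t$ produces response $X_t$, the urnings $R_{t-1}$ are updated as follows.

*Step 1.* Set $Z_t=R_{t-1}+a_{e_t}X_t$ and $P_t=\hat p_{e_t}(Z_t)$.

*Step 2.* Draw $Y_t\sim\text{Bernoulli}(P_t)$ and set $R_t=Z_t-a_{e_t}Y_t$.

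This is the algorithm of Bolsinova, Brinkhuis, et al. (2022, Section 2.2), with the item's intermediate count shifted by $W_j$. Their hypergeometric sampling reduces to $\hat p_e$ because $\binom{z}{w}:\binom{n+w-z}{w}=\binom{n}{z-w}:\binom nz$. The outcome $Y_t=1$ means that the balls removed from the learner's urns were green. We do not use their optional queue for reference items.

Let $\mathcal C$ be the set of states reachable from the starting state. Every move can be undone, so $\mathcal C$ is a communicating class. Its states share the *totals* $\sum_i r_{im}+\sum_j(w_{jm}/W_j)r_j$, $m=1,\dots,M$. Under the model the invariant distribution on $\mathcal C$ is

$$\mu_\theta(r)\propto h(r)e^{\theta\cdot r}.$$

### 2.2. Exact residuals

We add one step, which does not affect the urnings.

*Step 3.* Draw the residual $U_t$ uniformly from $(0,1-P_t)$ if $X_t=0$, and from $(1-P_t,1)$ if $X_t=1$.

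This is a randomized quantile residual (Dunn & Smyth, 1996), with the noisy $P_t$ in place of the true probability. We consider two statistics,

$$F_T=\prod_{t=1}^Tg_t(U_t),\qquad L_{s,T}=\prod_{t=s}^T\frac{e^{\lambda_tX_t}}{1-P_t+P_te^{\lambda_t}}.\tag{2}$$

Here $g_t$ is a probability density on $(0,1)$ that may depend on the pairs and on earlier values of $U$ and $Y$. The number $\lambda_t$ may be any fixed function of $(e_t,Z_t)$.

**Theorem 1.** *Let the sequence of pairs be fixed, let the responses follow (1) independently, and let $R_0\sim\mu_\theta$. Then $U_1,\dots,U_T,Y_1,\dots,Y_T,R_T$ are mutually independent, with $U_t$ uniform, $Y_t\sim\mathrm{Bernoulli}(p_{e_t}(\theta))$ and $R_T\sim\mu_\theta$. Both statistics in (2) have expectation 1, and for $0<\alpha<1$,*

$$\Pr\Big(\sup_T F_T\ge 1/\alpha\Big)\le\alpha,\qquad \Pr\Big(\max_{s\le T}L_{s,T}\ge1/\alpha\Big)\le\alpha\quad\text{for each }T.$$

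By conditioning, the theorem also covers pairs chosen at random independently of the urnings and responses. The proof (Appendix A) combines the time-reversal idea behind the output theorem for queues (Burke, 1956) with the backward argument of Vovk et al. (2005).

The statistic $F_T$ may be inspected after every response. The statistic $\max_sL_{s,T}$ looks for misfit that began at an unknown time. For differential item functioning, one can give $\lambda_t$ opposite signs in two groups of learners. To check a weight $w_{jm}$, one can let $\lambda_t$ increase with the learner's urning in dimension $m$.

### 2.3. Adaptive item selection

The next result treats the direct comparison of $X$ with $Y$ and allows adaptivity. Suppose that pair $e$ is selected with probability $S_e(R_{t-1})$. As in the usual correction, a proposed move from $r$ to $r'$ is accepted with probability $\min\{1,S_e(r')/S_e(r)\}$. Let $V_t=X_t-Y_t$ if the move is accepted, and $V_t=0$ otherwise.

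**Theorem 2.** *If the model holds and $R_0\sim\mu_\theta$, then for every $T$ and every function $\psi$ with values in $[-1,1]$,*

$$\mathbb E\prod_{t=1}^T\big(1+\psi(e_t,Z_t)V_t\big)\le1.$$

The proof is in Appendix B. To apply the result, take any cell of a fit table, that is, any set of values of $(e,z)$. Let $N_+$ and $N_-$ count its updates with $V_t=1$ and $V_t=-1$. Then $\mathbb E(1+x)^{N_+}(1-x)^{N_-}\le1$ for $|x|\le1$. Expanding at $x=0$ gives

$$\mathbb E(N_+-N_-)=0,\qquad \operatorname{Var}(N_+-N_-)\le \mathbb E(N_++N_-).$$

Treating the updates as independent therefore never understates this variance. Averaging over $x$ and using Markov's inequality gives a finite-sample test of level $\alpha$, which rejects when

$$2^{N_++N_-}\frac{N_+!\,N_-!}{(N_++N_-+1)!}\ge\frac1\alpha.$$

### 2.4. Which misfit can be detected

From now on, pairs are drawn independently with probabilities $s_e>0$. Responses are independent given the pairs, with arbitrary success probabilities $p_e\in(0,1)$. The urnings then have a unique invariant distribution $\nu$ on $\mathcal C$, for which no general formula is available. Expectations below refer to this equilibrium.

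Write $\bar p_e=\mathbb E(Y\mid e)$. Since $\mathbb E(U\mid X,P)=(1-P+X)/2$,

$$\mathbb E(2U-1\mid e)=p_e-\bar p_e.$$

**Theorem 3.** *Suppose that each dimension has a pure item, and that $\mathcal C$ contains a state in which every urn has at least $\max_jW_j$ balls of each colour. Then $\bar p_e=p_e$ for all pairs if and only if $p_e=p_e(\theta)$ for all pairs and some $\theta$.*

This is a converse to the fit identity of Bolsinova, Brinkhuis, et al. (2022), applied pair by pair. The proof (Appendix C) uses the entropy production formula for Markov chains (Schnakenberg, 1976).

### 2.5. How much evidence is retained

For vectors indexed by pairs, put $\langle b,b'\rangle=\sum_es_eb_eb'_e$ and $\|b\|^2=\langle b,b\rangle$. The distance from the truth to the model is

$$D=\min_\theta\sum_es_e\,\mathrm{KL}\big(p_e\,\|\,p_e(\theta)\big),$$

where KL is the Kullback–Leibler divergence between Bernoulli distributions. Let $\theta^*$ be a minimizer and $p^*=p(\theta^*)$. It satisfies

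$$\sum_es_e(p_e-p^*_e)a_e=0.\tag{3}$$

The number $D$ is the standard benchmark for evidence (Grünwald, de Heide, & Koolen, 2024). If a non-negative statistic of $R_0$ and $T$ updates has expectation at most 1 under the model, Jensen's inequality bounds its expected logarithm by $TD+\mathrm{KL}(\nu\|\mu_{\theta^*})$. No method gains evidence faster than $D$ per response, even if it stores all the data.

Fix $B\ge1$ and consider the following conditions.

- **(C1)** $W_j\le B$, $\;n\le n_k\le Bn$ and $1/B\le NJs_e\le B$ for all items, urns and pairs.
- **(C2)** Each dimension has at least $J/B$ pure items.
- **(C3)** $|\operatorname{logit}p_e|\le B$ for all pairs. Moreover, $\theta^*$ can be chosen with all $|\theta^*_k|\le B$ and such that the vector $(n_k\sigma(\theta^*_k))_k$ has the totals of $\mathcal C$.

The requirement on the totals fixes the origin of each ability scale.

**Theorem 4.** *There are positive constants $c,C,\rho,n_0$, depending only on $B$, with the following property. Suppose that (C1)–(C3) hold, that $n\ge n_0$, and that at most $\rho(N+J)$ items are not pure.*

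*(a) The removed balls satisfy*

$$\frac cn\,\|p-p^*\|\le\|\bar p-p^*\|\le\frac Cn\,\|p-p^*\|.$$

*(b) If $\lambda_t=\lambda_{e_t}$ depends only on the pair, then*

$$\frac1T\,\mathbb E\log L_{1,T}\ge\sum_es_e\big[\lambda_ep_e-\log(1-p^*_e+p^*_ee^{\lambda_e})\big]-\frac Cn\,\|\lambda\|\,\|p-p^*\|.$$

*For $\lambda=\operatorname{logit}p-\operatorname{logit}p^*$, the left side is at least $(1-C/n)D$.*

*(c) For pair $e$, let $g_t$ equal $(1-p_e)/(1-p^*_e)$ on $(0,1-p^*_e]$ and $p_e/p^*_e$ on $(1-p^*_e,1)$. Then*

$$\frac1T\,\mathbb E\log F_T\ge\Big(1-\frac C{\sqrt n}\Big)D.$$

The proof is in Appendix D. The restriction on non-pure items is vacuous for the Rasch model. For any item pool, it holds once there are enough learners.

The error in (a) is relative. A single $P_t$ typically deviates from $p_e^*$ by an amount of order $n^{-1/2}$, and the misfit may be far smaller than that, or confined to one learner among millions. The urns still absorb only a fraction of order $1/n$ of it. The sum in (b) is the rate that the same likelihood ratio would achieve if $\theta^*$ were known.

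The optimal choices in (b) and (c) depend on $p$, but $p$ need not be known. Take a weighted average of the statistics over all rational vectors $\lambda$, or over all assignments of positive rational two-step densities to the pairs. The average keeps the guarantees of Theorem 1. By the ergodic theorem and continuity, its almost sure long-run growth rate is at least the stated fraction of $D$.

## 3. An exactly solvable example

Consider two learners and two Rasch items, with one ball per urn and two green balls in total. Let $p_{11}=p_{22}=\frac12+\varepsilon$ and $p_{12}=p_{21}=\frac12-\varepsilon$, and select pairs uniformly. Then $p^*=\frac12$ and $D=\mathrm{KL}(\frac12+\varepsilon\|\frac12)$.

The four urns form a ring, on which green balls move at one rate clockwise and at another rate anticlockwise. In every state equally many moves are possible in the two directions, so $\nu$ is uniform on the six states.

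An update has $P_t=\frac12$ in two cases: the learner is red, the item is green and $X=1$, or the colours are reversed and $X=0$. In every other case $Y=X$. For each pair, the informative updates have total probability $\frac13$, and a proportion $p_e$ of them have $X=1$. With $\lambda_e=\operatorname{logit}p_e$ we obtain

$$\bar p-p^*=\tfrac23(p-p^*),\qquad \tfrac1T\,\mathbb E\log L_{1,T}=\tfrac13D.$$

Even urns of one ball retain a third of the evidence here. However, if the two learners are pooled, as in an item fit table, the informative cell has success proportion exactly $\frac12$. The pooled table shows perfect fit for every $\varepsilon$, so pooling can hide misfit that the residuals contain.

## 4. Discussion

In equilibrium, the two-step update turns the responses into exactly independent residuals at a constant cost per response. Under the conditions of Theorem 4, and for large urns, these residuals carry nearly all the evidence against the model, however many parameters are tracked. The same construction serves for item fit, person fit and differential item functioning.

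There are several limitations. Unlike the conditional tests of Section 1, our tests require equilibrium. If the distribution of $R_0$ is at total variation distance $\tau$ from $\mu_\theta$, each error probability increases by at most $\tau$. If abilities develop, a rejection may reflect lag and not a wrong response function. Theorem 4 does not cover adaptive selection or sparse designs, and its constants are too crude to recommend an urn size. Finally, an average over all alternatives may need many responses to reach its long-run rate, so in practice the alternatives should be structured.

## Appendix A: Proof of Theorem 1

Consider one update from $R\sim\mu_\theta$ to $R'$. With the same constant of proportionality,

$$\Pr(Z=z,X=1)\propto h(z-a_e)e^{\theta\cdot z},\qquad \Pr(Z=z,X=0)\propto h(z)e^{\theta\cdot z}.$$

Given $Z$, the variables $X$ and $Y$ are therefore independent, and both are $\text{Bernoulli}(\hat p_e(Z))$. It follows that $U$ is uniform and independent of $(Z,Y)$. Also $(Z,Y)$ has the distribution of $(Z,X)$, so $(R',Y)$ has the distribution of $(R,X)$. Hence $R'$, $Y$ and $U$ are independent with the stated distributions. Each update uses only the previous urnings and fresh randomness, so induction gives the first claim.

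Thus $F_T$ is a non-negative martingale with mean 1 in the filtration of the pairs $(U_t,Y_t)$. Such a martingale ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939).

For $L$, let $\mathcal G_t$ be generated by $R_T$, $Y_1,\dots,Y_T$ and $U_{t+1},\dots,U_T$. The updates can be inverted:

$$Z_u=R_u+a_{e_u}Y_u,\qquad X_u=\mathbf 1\{U_u>1-P_u\},\qquad R_{u-1}=Z_u-a_{e_u}X_u.$$

So $Z_t$ and all factors of $L$ after time $t$ are $\mathcal G_t$-measurable. Since $U_t$ is independent of $\mathcal G_t$, we have $\Pr(X_t=1\mid\mathcal G_t)=P_t$. Hence $L_{T,T},L_{T-1,T},\dots,L_{1,T}$ is a martingale with mean 1, and Ville's inequality applies again. ∎

## Appendix B: Proof of Theorem 2

We use the power inequality (Berger, 1965; Pearcy, 1966). If an operator $A$ on a complex Hilbert space satisfies $|(g,Ag)|\le(g,g)$ for all $g$, then so does every power of $A$. Our space is $L^2(\mu_\theta)$.

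Let $Q$ be the transition matrix of the urnings, and let

$$A(r,r')=\mathbb E\big[(1+\psi(e_1,Z_1)V_1)\mathbf 1\{R_1=r'\}\mid R_0=r\big]\ge0.$$

The equilibrium probability of moving from $z-a_e$ to $z$ through pair $e$ is

$$\mu_\theta(z-a_e)\,p_e(\theta)\,(1-\hat p_e(z))\min\{S_e(z-a_e),S_e(z)\}.$$

By Appendix A, the reverse move has the same probability. The two moves share $(e,z)$ and have opposite $V$. So $Q$ is reversible and $A-Q$ is antisymmetric. Therefore

$$|(g,Ag)|\le(|g|,A|g|)=(|g|,Q|g|)\le(g,g).$$

The expectation in the theorem is $(1,A^T1)$, where $A^T$ is the $T$th power. It is thus at most 1. ∎

## Appendix C: Proof of Theorem 3

Call $z$ a *link* of $e$ if both $z-a_e$ and $z$ lie in $\mathcal C$. Sums over $z$ run over links, and $\nabla_eg(z)=g(z)-g(z-a_e)$. Given $e$, the equilibrium probabilities of crossing a link upwards and downwards are

$$\varphi_e^+(z)=\nu(z-a_e)\,p_e\,(1-\hat p_e(z)),\qquad \varphi_e^-(z)=\nu(z)\,(1-p_e)\,\hat p_e(z).$$

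Thus $\sum_z(\varphi_e^+-\varphi_e^-)=p_e-\bar p_e$. Invariance of $\nu$ means that, for every function $g$,

$$\sum_es_e\sum_z(\varphi_e^+-\varphi_e^-)\nabla_eg=0.\tag{4}$$

Since $\log(\varphi_e^+/\varphi_e^-)=\operatorname{logit}p_e-\nabla_e\log(\nu/h)$, equation (4) gives

$$\sum_es_e\sum_z(\varphi_e^+-\varphi_e^-)\log\frac{\varphi_e^+}{\varphi_e^-}=\langle p-\bar p,\operatorname{logit}p\rangle.$$

Every term on the left is non-negative. If $\bar p=p$, all terms vanish, so $\operatorname{logit}p_e=\nabla_e\log(\nu/h)$ on every link. The signed sum of $\operatorname{logit}p$ along any closed walk in $\mathcal C$ is then zero.

Choose learners $i,i'$, an item $j$, and a pure item $j_m$ in each dimension. Take the steps $+a_{ij}$ and $-a_{i'j}$. Then, for each $m$, take the two steps $-a_{ij_m},+a_{i'j_m}$ a total of $w_{jm}$ times. This walk is closed, and it never displaces an urn by more than $W_j$. It is therefore possible from the assumed state. The signed sum of a vector $b$ along it is

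$$\operatorname{curl}b=b_{ij}-b_{i'j}-\sum_mw_{jm}(b_{ij_m}-b_{i'j_m}),\tag{5}$$

an analogue of the curl of Jiang, Lim, Yao and Ye (2011).

Average (5) uniformly over $i',j_1,\dots,j_M$. The result is $b_{ij}-a_{ij}\cdot\beta$, where $\beta_{im}$ is the average of $b_{ij_m}-b_{i'j_m}$ and $\beta_j$ is the average of $-b_{i'j}/W_j$. For $b=\operatorname{logit}p$ this shows that $p=p(\beta)$. The converse follows from Theorem 1. ∎

## Appendix D: Proof of Theorem 4

Constants $c,C>0$, including those in $O(\cdot)$, depend only on $B$ and may change from line to line. We take $n$ large and $\rho$ small in terms of $B$. Note that (C2) implies $M\le B$. We write $k\in e$ when $a_{ek}\ne0$.

We first show that every urn stays close to its best-fitting value. We then compare $\nu$ with $\mu=\mu_{\theta^*}$ along the walks of Appendix C.

### D.1. Notation

Put

$$\Phi_k(r_k)=-\log\binom{n_k}{r_k}-\theta_k^*r_k,\qquad \xi_k=\log\frac{r_k+1}{n_k-r_k+1}-\theta^*_k,$$

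and let $\Phi=\sum_k\Phi_k$, so that $\mu\propto e^{-\Phi}$. We always have $|\xi_k|\le\log n+C$. The increment of $\Phi_k$ from $r_k$ to $r_k+1$ is $\log\frac{r_k+1}{n_k-r_k}-\theta_k^*$. Hence, for bounded integers $b$ with $r_k+b$ in range,

$$\Phi_k(r_k+b)-\Phi_k(r_k)=b\,\xi_k+O\big(\min\{1,e^{|\xi_k|}/n\}\big).\tag{6}$$

With $\ell_e=a_e\cdot\theta^*$, every link satisfies

$$\hat p_e(z)=\sigma\big(\ell_e+\nabla_e\Phi(z)\big).\tag{7}$$

Let $H(t)=\min(t^2,|t|)$, so that $H(t+u)\le4H(t)+4H(u)$. Put $\eta_e=a_e\cdot\xi$ and $H_e=\sum_{k\in e}H(\xi_k)$.

### D.2. Every urn is close to the best fit

**Lemma 1.** *For every urn $k$, $\;\mathbb E_\nu H(\xi_k)\le C/n$.*

*Proof.* Set $\chi_e=1$ if the item of $e$ is pure, or if all the learner's urns in $e$ have at least $B$ balls of each colour. Otherwise set $\chi_e=0$. Define

$$G_i=\sum_mH(\xi_{im}),\quad A_L=\frac1N\sum_iG_i,\quad A_I=\frac1J\sum_jH(\xi_j),\quad S=\sum_es_e\chi_eH(\eta_e).$$

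*Step 1: inequalities that hold in every state.* We have

$$H(\xi_j)\le C\chi_{ij}H(\eta_{ij})+CG_i,\qquad H(\xi_{im})\le CH(\eta_{ij})+CH(\xi_j)\ \text{ for $j$ pure in }m.\tag{8}$$

These follow from $\eta_{ij}=\sum_mw_{jm}\xi_{im}-W_j\xi_j$, except when $\chi_{ij}=0$. In that case $G_i\ge\log n-C$, which also gives the first inequality. We claim that

$$A_L+A_I\le CS+C/n^2.\tag{9}$$

Fix $m$. Let $\mathcal K$ consist of the learners' urns in dimension $m$ and the urns of the items pure in $m$, so that $|\mathcal K|\ge(N+J)/B$. By (C2), there is an item $j_0$ pure in $m$ such that $x=\xi_{j_0}$ satisfies $N^{-1}\sum_iH(\xi_{im}-x)\le CS$. Comparing the other pure items with the learners shows that the average of $H(\xi_k-x)$ over $\mathcal K$ is also at most $CS$. Put

$$\epsilon=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{n_k}n\big[\sigma(\theta^*_k+\xi_k)-\sigma(\theta^*_k)\big].$$

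The number $n_k\sigma(\theta_k^*+\xi_k)$ is within 1 of $r_k$. The equality of totals in (C3) and the Cauchy–Schwarz inequality therefore give

$$|\epsilon|\le\frac Cn+\frac C{N+J}\sum_{j\text{ not pure}}\min(1,|\xi_j|)\le\frac Cn+C\sqrt{\rho\min(1,A_I)}.$$

For $x>0$ and all $t$,

$$\sigma(\theta_k^*+t)-\sigma(\theta_k^*)\ge c\min(x,1)-CH(t-x)/x.$$

This is clear for $t\ge x/2$. Otherwise put $u=x-t>x/2$. The left side is then at least $-\min(u,1)$, while $H(u)/x\ge\min(u,1)/2$ and $\min(x,1)\le2\min(u,1)$.

Averaging over $\mathcal K$, and arguing symmetrically for $x<0$, gives $cH(x)\le CS+|x\epsilon|$. Since $|\epsilon|$ is small, it follows that $H(x)\le CS+C\epsilon^2$. Summing over $m$ yields $A_L\le CS+C\rho A_I+C/n^2$. By (8), $A_I\le CS+CA_L$. For small $\rho$ these two inequalities give (9).

*Step 2: the drift of $\Phi$.* Let $\Delta^+=\Phi(r+a_e)-\Phi(r)$ and $\Delta^-=\Phi(r)-\Phi(r-a_e)$. By (7), the expected change of $\Phi$ given $r$ and $e$ is

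$$d_e=p_e\,\sigma(-\ell_e-\Delta^+)\Delta^+-(1-p_e)\,\sigma(\ell_e+\Delta^-)\Delta^-,$$

where the term of an impossible move is omitted. Each term is a Lipschitz function of its $\Delta$ and is bounded above. By (6), $\Delta^\pm=\eta_e+O(1)$. We claim that in every state

$$d_e\le C-c\,\chi_eH(\eta_e).\tag{10}$$

This is immediate if $\chi_e=0$, or if the move opposite to the sign of $\eta_e$ is possible. Otherwise suppose that $\chi_e=1$ and $\eta_e>0$, the case $\eta_e<0$ being symmetric. The downward move is impossible, so either the item's urn is within $B$ of full, or the item is pure and the learner's urn is empty. In both cases $\eta_e=\sum_mw_{jm}(\xi_{im}-\xi_j)\le C$, and (10) holds.

Let $K\ge1$ be a constant to be chosen. Only constants written $C_K$ depend on it. Put $m_e=\max_{k\in e}|\xi_k|$. If $m_e\le e^{2K}$, both moves are possible for large $n$, and (6) gives

$$d_e\le\big(p_e-\sigma(\ell_e+\eta_e)\big)\eta_e+\frac{C_K}n\le(p_e-p_e^*)\eta_e-cH(\eta_e)+\frac{C_K}n.\tag{11}$$

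*Step 3: cancelling the misfit.* Let $\Lambda$ be a random threshold with $\log\Lambda$ uniform on $[K,2K]$. For $k\in e$ define

$$\Gamma_{ke}=\mathbb E(\text{change of }\Phi_k\mid r,e)-(p_e-p^*_e)\,a_{ek}\,\xi_k\Pr(\Lambda\ge|\xi_k|).$$

Invariance of $\nu$ and equation (3) give, for each urn $k$,

$$\mathbb E_\nu\sum_{e\ni k}s_e\Gamma_{ke}=0.\tag{12}$$

We need two bounds:

$$\sum_{k\in e}\Gamma_{ke}\le-c\,\chi_eH(\eta_e)+\frac CKH_e+\frac{C_K}n,\qquad|\Gamma_{ke}|\le C\sqrt{H(\xi_k)H_e}+\frac Cn.\tag{13}$$

For the first, condition on $\Lambda$. If $\Lambda\ge m_e$, use (11). If $\Lambda<m_e$, use (10), which leaves an extra term of at most $C+C\sum_{k\in e}|\xi_k|\mathbf 1\{|\xi_k|\le\Lambda\}$. This second case requires $m_e>e^K$, and then $K\le m_e\le H_e$. Moreover,

$$|\xi_k|\Pr(|\xi_k|\le\Lambda<m_e)\le\frac{|\xi_k|}K\log\frac{m_e}{|\xi_k|}\le\frac{m_e}K.$$

So the extra term has mean at most $CH_e/K$.

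For the second bound, suppose first that $m_e\le1$. Then (6) and (7) give $\Gamma_{ke}=(p_e^*-\sigma(\ell_e+\eta_e))a_{ek}\xi_k+O(1/n)$, which suffices. If $m_e>1$, then $H_e\ge1$, and (6) gives $|\Gamma_{ke}|\le C|\xi_k|+C/n$. This also suffices, since then $\xi_k^2\le H(\xi_k)H_e$.

*Step 4: conclusion.* Sum (12) over all urns, and apply the first bound in (13) together with (9). For large $K$ this yields $\mathbb E_\nu(A_L+A_I)\le C_K/n$.

Now fix a learner $i$, and write $u=\mathbb E_\nu G_i$ and $w=\mathbb E_\nu A_I$. Sum (12) over this learner's urns and divide by $\sum_js_{ij}$. For each pair, the learner's terms equal $\sum_{k\in e}\Gamma_{ke}$ minus the item's term. Both bounds in (13), the second inequality in (8), and Cauchy–Schwarz give

$$u\le\frac CKu+Cw+C\sqrt{w(u+w)}+\frac{C_K}n.$$

For large $K$ it follows that $u\le C_K/n$. The same argument applies to an item $j$, with $u=\mathbb E_\nu H(\xi_j)$, $w=\mathbb E_\nu A_L$ and the first inequality in (8). Fixing $K$ completes the proof. ∎

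### D.3. Closed walks

Let $f=\nu/\mu$. On a link of $e$, write $f_+=f(z)$ and $f_-=f(z-a_e)$, and put

$$\kappa_e(z)=\mu(z)(1-p_e^*)\hat p_e(z)=\mu(z-a_e)p_e^*(1-\hat p_e(z)).$$

Define $v_e=p^*_e(1-p_e^*)$ and

$$y_e=\sum_z\kappa_e\nabla_ef,\qquad\mathcal E_e=\sum_z\kappa_e\,\nabla_ef\;\nabla_e\log f,\qquad\mathcal E=\sum_es_e\mathcal E_e.$$

Controlling an unknown distribution through such a dissipation is the idea of the entropy method (Guo, Papanicolaou, & Varadhan, 1988).

Call a function $\delta$ on the links of $e$ *small* if $|\delta(z)|\le C\min\{1,\,n^{-1}+\sum_k|\xi_k(z)|\}$, where the sum runs over a fixed set of at most $C$ urns. The same bound then holds with $\xi_k(z-a_e)$ in place of $\xi_k(z)$. We have $\kappa_ef_+\le\nu(z)$ and $\kappa_ef_-\le\nu(z-a_e)$, and also $(\nabla_ef)^2\le(f_++f_-)\nabla_ef\,\nabla_e\log f$. For small $\delta$, Lemma 1 and Cauchy–Schwarz therefore give

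$$\sum_z\kappa_e(f_++f_-)\delta^2\le\frac Cn,\qquad\Big|\sum_z\kappa_e\,\delta\,\nabla_ef\Big|\le C\sqrt{\mathcal E_e/n}.\tag{14}$$

Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the complement of the vectors $(a_e\cdot\beta)_e$.

**Lemma 2.** $\;\|\Pi(y/v)\|^2\le C\mathcal E/n$.

*Proof.* Take a walk from Appendix C, with steps $\epsilon_la_{e_l}$, where $\epsilon_l=\pm1$. It has at most $2+2B$ steps. Let $\mathcal B$ be the set of $r\in\mathcal C$ with $|\xi_k|\le1$ for all urns involved in the walk. The walk is possible from every $r\in\mathcal B$. Its $l$th step crosses the link $r+b_l$, for a vector $b_l$ that does not depend on $r$.

The increments of $f$ along a closed walk sum to zero. Weighting the starting states by $\mu$ gives

$$\sum_l\epsilon_l\sum_z\omega_l(z)\nabla_{e_l}f(z)=0,\qquad\omega_l(z)=\mu(z-b_l)\mathbf 1\{z-b_l\in\mathcal B\}.$$

Subtracting this from the definition of the curl, we obtain

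$$\operatorname{curl}(y/v)=\sum_l\frac{\epsilon_l}{v_{e_l}}\sum_z\kappa_{e_l}\,\delta_l\,\nabla_{e_l}f,\qquad\delta_l(z)=1-\frac{p^*_{e_l}\,\omega_l(z)}{\hat p_{e_l}(z)\,\mu(z)}.$$

Each $\delta_l$ is small. If $z-b_l\in\mathcal B$, this follows from (6) and (7). Otherwise $\delta_l(z)=1$, and some urn of the walk has $|\xi_k(z)|>1/2$, since if none did, retracing the walk from $z$ would end in $\mathcal B$. By (14),

$$\big(\operatorname{curl}(y/v)\big)^2\le\frac Cn\sum_l\mathcal E_{e_l}.$$

Average over uniform choices of $i,j,i',j_1,\dots,j_M$. By (C1) and (C2), the right side averages to at most $C\mathcal E/n$. By Appendix C, the average of the curl for fixed $e=(i,j)$ has the form $y_e/v_e-a_e\cdot\beta$. Jensen's inequality and (C1) complete the proof. ∎

### D.4. Proof of part (a)

Put $\alpha_e=p_e/p^*_e$ and $\alpha_e'=(1-p_e)/(1-p_e^*)$. Then $\varphi_e^+=\alpha_e\kappa_ef_-$, $\varphi_e^-=\alpha'_e\kappa_ef_+$ and $\alpha_e-\alpha'_e=(p_e-p_e^*)/v_e$. With $t=\log(f_+/f_-)$,

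$$(\alpha-\alpha')(f_+-f_-)-(\alpha f_--\alpha'f_+)t=\alpha\,[f_+-f_--f_-t]+\alpha'\,[f_+t-f_++f_-].$$

Both brackets are non-negative, and their sum is $(f_+-f_-)t$. Multiply by $s_e\kappa_e$ and sum over $e$ and $z$. The second term on the left vanishes by (4) with $g=\log f$. Hence

$$c\,\mathcal E\le\langle p-p^*,y/v\rangle.\tag{15}$$

By (3), $p-p^*$ is in the range of $\Pi$. Lemma 2 therefore bounds the right side of (15) by $C\|p-p^*\|\sqrt{\mathcal E/n}$. Solving for $\mathcal E$ and using Lemma 2 again gives

$$\mathcal E\le\frac Cn\|p-p^*\|^2,\qquad\|\Pi(y/v)\|\le\frac Cn\|p-p^*\|.\tag{16}$$

Next, $\bar p_e=\mathbb E_\nu[p_e\hat p_e(R+a_e)+(1-p_e)\hat p_e(R)]$. Replacing $p_e$ by $p_e^*$ in this expression gives $p_e^*+y_e$. Thus

$$\bar p_e-p^*_e=y_e+(p_e-p^*_e)\tau_e,\qquad\tau_e=\mathbb E_\nu[\hat p_e(R+a_e)-\hat p_e(R)].\tag{17}$$

The quantity averaged in $\tau_e$ lies in $[0,1]$. This follows from convexity of $\Phi$ if both moves are possible, and otherwise from $\hat p_e(R+a_e)=1$ or $\hat p_e(R)=0$. When $m_e\le1$, the second differences of the $\Phi_k$ involved are of order $1/n$, so by (7) the quantity lies between $c/n$ and $C/n$. By Lemma 1, $\Pr(m_e>1)\le C/n$. Hence $c/n\le\tau_e\le C/n$.

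Equation (4) with linear $g$ shows that $p-\bar p$ is in the range of $\Pi$, and therefore so is $\bar p-p^*$. By (16) and (17),

$$\|\bar p-p^*\|^2\le\big\langle\bar p-p^*,(\bar p-p^*)/v\big\rangle\le\|\bar p-p^*\|\cdot\frac Cn\|p-p^*\|.$$

This is the upper bound. By (15) and (17),

$$\big\langle p-p^*,(\bar p-p^*)/v\big\rangle\ge\frac cn\|p-p^*\|^2,$$

and Cauchy–Schwarz gives the lower bound. ∎

### D.5. Proof of parts (b) and (c)

The function $u\mapsto\log(1-u+ue^{\lambda_e})$ is concave. Its slope at $p_e^*$ is $(\sigma(\ell_e+\lambda_e)-p^*_e)/v_e$, which is at most $C|\lambda_e|$ in absolute value. Bound the function by this tangent, and use $\mathbb E(P\mid e)=\bar p_e$ and part (a). This proves the first claim of (b).

For $\lambda=\operatorname{logit}p-\operatorname{logit}p^*$, the sum in (b) equals $D$, and $\|\lambda\|\le C\|p-p^*\|$. Pinsker's inequality $D\ge2\|p-p^*\|^2$ gives the second claim.

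For (c), keep this $\lambda$ and put $\tilde p_e=\Pr(U>1-p_e^*\mid e)$. Then

$$\frac1T\,\mathbb E\log F_T=D+\langle\lambda,\tilde p-p\rangle.\tag{18}$$

Let $\psi_e=-(\hat p_e-p^*_e)/\hat p_e$ where $\hat p_e\ge p_e^*$, and $\psi_e=-(p^*_e-\hat p_e)/(1-\hat p_e)$ elsewhere. By (6) and (7), $\psi_e$ is small. Checking the cases $X=0$ and $X=1$ gives

$$\Pr(U>1-p^*_e\mid e,Z,X)=X+p_e^*-P+(X-P)\psi_e(Z).$$

If $Z$ is not a link, then $X=P$. Taking expectations therefore gives

$$\tilde p_e-p_e=p^*_e-\bar p_e+\sum_z\kappa_e\big[(\alpha_e-\alpha'_e)f_--\alpha'_e\nabla_ef\big]\psi_e.$$

By (14), the last sum is at most $C(|p_e-p^*_e|+\sqrt{\mathcal E_e})/\sqrt n$ in absolute value. Part (a) and (16) now give $\|\tilde p-p\|\le C\|p-p^*\|/\sqrt n$. Substituting in (18) and using Pinsker's inequality completes the proof. ∎
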